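\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,paralist,fullpage}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand*{\qed}{\hfill\ensuremath{\square}\medskip}
\def\Re{\mathbb{R}}
\def\C{{\mathcal C}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{An Asymptotically Sharp Approximation Ratio for the Restricted Greedy Algorithm in Low-Rank Sparse Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restricted greedy algorithm of Xie and Deng solves the perspective relaxation of sparse ridge regression and then selects $k$ features greedily from the relaxed support. It was proposed without a performance guarantee. We determine its worst-case behavior when the rank of the model matrix is at most $\xi k$ and $\xi$ is small. Suppose that the squared column norms are at most $\rho n\lambda$, where $n$ is the sample size and $\lambda$ is the ridge parameter, and let $\sigma=(1+\rho)^{-1/2}$. When the algorithm uses the whole support of a sparse optimal solution of the relaxation, its worst-case ratio is $1+(4+o(1))(\xi/4)^{\sigma}$ as $\xi\to0$, for every fixed $\rho>0$. The lower bound holds on instances with a unique relaxed solution and under any tie-breaking. The upper bound follows from a new inequality: $k$ greedy steps among $p$ features obtain at least the fraction $\tanh^2(\sigma\artanh\sqrt{k/(p+1)})$ of the improvement obtained by all $p$ features. This fraction is best possible as $p\to\infty$ with $k/p$ converging to any rational number in $(0,1)$.
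\end{abstract}

\noindent\textit{Approximation Ratio, Forward Selection, Hardy Inequality, Perspective Relaxation, Ridge Regression}

\section{Introduction}

We study how well forward selection can solve the sparse ridge regression problem
\begin{align}
v^*=\min_{\bm\beta}\left\{\frac1n\|\bm y-\bm X\bm\beta\|_2^2+\lambda\|\bm\beta\|_2^2:\|\bm\beta\|_0\le k\right\}.\tag{F0}\label{F0}
\end{align}
Here $\bm y\in\Re^n$ is nonzero, $\bm X=[\bm x_1,\ldots,\bm x_p]$ has rank $r\ge1$, $\lambda>0$, and $1\le k<p$. For $\bm z\in[0,1]^p$, let
\[
f(\bm z)=\lambda\bm y^\top\Big[n\lambda\bm I+\sum_{i\in[p]}z_i\bm x_i\bm x_i^\top\Big]^{-1}\bm y .
\]
At the indicator vector of a set $S$, this is the value $f(S)$ of ridge regression on the features in $S$. Xie and Deng \cite{xie} showed that the perspective relaxation of \eqref{F0} is equivalent to
\begin{align}
v^{\rm rel}=\min\Big\{f(\bm z):\sum_{i\in[p]}z_i\le k,\ \bm z\in[0,1]^p\Big\}.\tag{R}\label{R}
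\end{align}

Their \emph{greedy algorithm} starts from the empty set and, $k$ times, adds the feature that decreases $f$ the most. Their \emph{restricted greedy algorithm} does the same among the features that receive weight at least $\delta$ in an optimal solution of \eqref{R}. We write $v^G$ and $v^{RG}$ for the resulting values. The two algorithms return almost identical values in the experiments of \cite{xie}, but only the first is analyzed there. We ask whether the restriction improves the worst case, and by how much at most.

Throughout, $\rho>0$ is a number such that
\begin{align}
\max_{i\in[p]}\|\bm x_i\|_2^2\le\rho\, n\lambda.\tag{A}\label{A}
\end{align}
For example, the normalization $\|\bm x_i\|_2^2=n$ gives $\rho=1/\lambda$. We set
\[
\kappa=\sqrt{1+\rho},\qquad \sigma=1/\kappa,\qquad
\Phi_\sigma(\alpha)=\tanh^2\left(\sigma\artanh\sqrt\alpha\right)\quad(0<\alpha<1).
\]
The identities $\coth^2x=1+1/\sinh^2x$ and $e^{-2\artanh\sqrt\alpha}=(1-\alpha)/(1+\sqrt\alpha)^2$ give
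\begin{align}
\frac1{\Phi_\sigma(\alpha)}=1+(4+o(1))\Big(\frac{1-\alpha}{4}\Big)^{\sigma}\qquad\text{as }\alpha\to1.\label{eq_asym}
\end{align}

{\it Relevant Literature.}
Theorem 3 of \cite{xie} bounds $v^G/v^*$ by $1+\theta_k/(n\lambda)$ times a correction that depends on $\log\frac{p+1}{p+1-k}$, where $\theta_k$ is the largest $k$-sparse eigenvalue of $\bm X^\top\bm X$. The correction rewards a small pool of candidates, but it disappears whenever $r<n$. Das and Kempe \cite{das} analyzed forward selection through the submodularity ratio; see also \cite{elenberg}. Mussmann \cite{mussmann} recently applied this notion to the reciprocal of the risk in Bayesian A- and V-optimal design, of which $f$ is a rank-one limit. In our notation he obtained the ratio $1/(1-e^{-\sigma^2})\le\rho+1.582$, and he showed that it is tight up to a constant factor for the design problem. None of these bounds tends to one as $k/p\to1$ with the other parameters fixed.

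The relaxation \eqref{R} appears in \cite{pilanci}. Askari, d'Aspremont and El Ghaoui \cite{askari} showed that it has a solution with $k+r+O(1)$ nonzero entries. The closest recent work is by Yi and Li \cite{yi}. They proved the tight support bound $k+r-1$ and gave a different algorithm, with ratio $k/(k-r+1)$ for $k\ge r$ and no condition on $\lambda$. We know of no earlier upper or lower bound specific to the restricted greedy algorithm.

{\it Our Approaches and Contributions.}
We compare the whole greedy path with the full model at once, by applying a discrete Hardy inequality to one test vector. The same inequality supplies the hard instances. Under \eqref{A}, we prove the following.
\begin{enumerate}[(i)]
\item The greedy algorithm satisfies $v^G\le f([p])/\Phi_\sigma(k/(p+1))$ (Theorem~\ref{thm_greedy}). For large $p$, its relative error is thus $O((1-k/p)^\sigma)$, whereas the usual step-by-step argument gives the exponent $\sigma^2$.
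\item Relative to the full model, the function $\Phi_\sigma$ is best possible as $p\to\infty$, for every $\rho>0$ and every rational limit of $k/p$ in $(0,1)$ (Theorem~\ref{thm_tight}).
\item On the whole support of a relaxed solution with at most $k+r-1$ nonzero entries, the restricted greedy algorithm satisfies $v^{RG}\le v^{\rm rel}/\Phi_\sigma(k/(k+r))$ (Theorem~\ref{thm_rg}). This ratio tends to one as $r/k\to0$. The unrestricted algorithm does not have this property, even for $r=2$.
\item Our main construction shows that neither the exponent nor the leading constant in (iii) can be improved, even relative to $v^*$ (Theorem~\ref{thm_lower}). Over instances of all sizes with $r\le\xi k$, the worst-case ratio is $1+(4+o(1))(\xi/4)^\sigma$ as $\xi\to0$ with $\rho$ fixed. So the algorithm cannot attain the rate $1+O(r/k)$ of \cite{yi} for any $\rho>0$.
\end{enumerate}

Section~\ref{sec_tools} prepares two tools. Section~\ref{sec_upper} proves the guarantees, and Section~\ref{sec_lower} constructs the matching instances. Section~\ref{sec_conclusion} concludes.

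We use bold letters for vectors and matrices, $[t]$ for $\{1,\ldots,t\}$ with $[0]=\emptyset$, $\bm\iota_j$ for a coordinate unit vector, and $\bm 1$ for the all-ones vector. From now on, $\|\cdot\|$ is the Euclidean norm. Sets are identified with their indicator vectors, and $\bm Q_S$ is the principal submatrix of $\bm Q$ indexed by $S$. The tail sums of a vector $\bm b$ are $L_t(\bm b)=\sum_{j\ge t}b_j$.

\section{A Reciprocal Reformulation and a Discrete Hardy Inequality}\label{sec_tools}

\subsection{Reciprocal Reformulation}

It is convenient to work with $1/f$, as is customary in optimal design \cite{pukelsheim} and as in \cite{mussmann}. By a \emph{system} we mean a finite list of features $(a_i,\bm u_i)$, where $a_i$ is a scalar and $\bm u_i$ is a vector. Its value function is
\begin{align}
F(\bm z)=\min_{\bm h}\Big\{\|\bm h\|^2+\sum_i z_i(a_i-\bm u_i^\top\bm h)^2\Big\}.\label{eq_F}
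\end{align}
Let $\bm h_{\bm z}$ be the minimizer. We call $e_i(\bm z)=a_i-\bm u_i^\top\bm h_{\bm z}$ the \emph{residual} of feature $i$.

\begin{Lemma}\label{lem_recip}
Write $\bm x_i/\sqrt{n\lambda}=a_i\bm y/\|\bm y\|+\bm u_i$ with $\bm u_i\perp\bm y$. Then $f(\bm z)=f(\emptyset)/(1+F(\bm z))$. Conversely, every system in $\Re^d$ with $a_i^2+\|\bm u_i\|^2\le\rho$ comes from an instance that satisfies \eqref{A} and has rank at most $d+1$, for any $\lambda>0$ and $n>d$.
\end{Lemma}
\proof
For $\bm A\succ0$ and $\bar{\bm y}=\bm y/\|\bm y\|$, we have $1/(\bar{\bm y}^\top\bm A^{-1}\bar{\bm y})=\min\{\bm w^\top\bm A\bm w:\bar{\bm y}^\top\bm w=1\}$. Take $\bm A=\bm I+\sum_iz_i\bm x_i\bm x_i^\top/(n\lambda)$ and write $\bm w=\bar{\bm y}-\bm h$ with $\bm h\perp\bm y$. For the converse, take $\bm y=\bm\iota_1$ and $\bm x_i=\sqrt{n\lambda}\,(a_i,\bm u_i,\bm0)$.
\qed

Thus the greedy algorithm and the relaxation both maximize $F$. Multiplying all the $a_i$ by a constant $c>0$ multiplies $F$ by $c^2$. It changes neither the greedy choices nor the relaxed solutions.

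Let $\bm U$ have columns $\bm u_i$, and put $\bm Q=\bm I+\bm U^\top\bm U$ and $\bm A_S=\bm I+\sum_{i\in S}\bm u_i\bm u_i^\top$. The optimality condition of \eqref{eq_F} is
\begin{align}
\bm h_{\bm z}=\sum_iz_ie_i(\bm z)\bm u_i.\label{eq_stat}
\end{align}
Hence, if $\bm b$ is $\bm Q_S^{-1}\bm a_S$ padded with zeros, then
\begin{align}
F(S)=\bm a^\top\bm b,\qquad e_i(S)=b_i\ \ (i\in S),\qquad e_i(S)=(\bm a-\bm Q\bm b)_i\ \ (i\notin S).\label{eq_normal}
\end{align}
By the Sherman--Morrison formula, the \emph{gain} of a feature $i\notin S$ is
\begin{align}
F(S\cup\{i\})-F(S)=\frac{e_i(S)^2}{1+\bm u_i^\top\bm A_S^{-1}\bm u_i}.\label{eq_gain}
\end{align}

\subsection{A Discrete Hardy Inequality}

Hardy weights are commonly obtained from a positive solution of a difference equation; see, e.g., \cite{keller}. We use this method in its first-order form, with weights chosen to make the sum of their square roots large.

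\begin{Lemma}\label{lem_hardy}
Let $1\le k<p$ and $T=k(p+1)$, and define
\[
V_t=\frac{T}{(T-t^2)(T-t(t-1))},\qquad t\in[k].
\]
Then $\sum_{t\in[k]}V_tL_t(\bm b)^2\le\|\bm b\|^2$ for all $\bm b\in\Re^p$, and $\sum_{t\in[k]}\sqrt{V_t}\ge\artanh\sqrt{k/(p+1)}$.
\end{Lemma}
\proof
Write $L_t=L_t(\bm b)$ and $\pi_t=t/(T-t(t+1))$, so that $\pi_0=0$ and $\pi_k=1/(p-k)$. The Cauchy--Schwarz inequality gives $\sum_{j>k}b_j^2\ge\pi_kL_{k+1}^2$ and, for $t\in[k]$,
\[
b_t^2+\pi_tL_{t+1}^2\ge\frac{\pi_t}{1+\pi_t}L_t^2=\frac{t}{T-t^2}L_t^2=(\pi_{t-1}+V_t)L_t^2 .
\]
Adding these inequalities proves the first claim. Next, let $\omega_t=\artanh(t/\sqrt T)$. Then
\[
(\omega_t-\omega_{t-1})^2\le\sinh^2(\omega_t-\omega_{t-1})=\frac{T}{(T-t^2)(T-(t-1)^2)}\le V_t .
\]
Therefore $\sum_t\sqrt{V_t}\ge\omega_k$, which is the second claim.
\qed

\section{Two Greedy Algorithms and their Approximation Ratios}\label{sec_upper}

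\subsection{The Greedy Algorithm on a Finite Pool of Features}

Our first theorem compares $k$ greedy steps with the model that uses every feature.

\begin{Theorem}\label{thm_greedy}
Under \eqref{A}, the set $S^G$ chosen by the greedy algorithm, with any tie-breaking, satisfies
\[
F(S^G)\ge\Phi_\sigma\Big(\frac{k}{p+1}\Big)F([p]).
\]
Consequently, with $\Phi=\Phi_\sigma(k/(p+1))$, we have $v^G\le f([p])/\Phi\le v^*/\Phi$ and $f(\emptyset)-v^G\ge\Phi\,(f(\emptyset)-f([p]))$.
\end{Theorem}
\proof
The consequences follow from Lemma~\ref{lem_recip} and $F(S^G)\le F([p])$. We prove the main inequality in three steps.

\begin{enumerate}[(1)]
\item \emph{Projections.} The vectors $\bm\varphi_i=(\bm u_i,\bm\iota_i)$ have Gram matrix $\bm Q$, so
\begin{align}
\|\bm\varphi_i\|\le\kappa,\qquad\Big\|\sum_ib_i\bm\varphi_i\Big\|\ge\|\bm b\|\quad\text{for all }\bm b.\label{eq_riesz}
\end{align}
Let $\bm Y$ be the vector in their span with $\bm\varphi_i^\top\bm Y=a_i$ for all $i$. By \eqref{eq_normal}, $F(S)$ is the squared length of the projection of $\bm Y$ onto the span of $\{\bm\varphi_i\}_{i\in S}$. The case $\bm Y=\bm0$ is trivial, so we rescale $\bm a$ to have $F([p])=\|\bm Y\|^2=1$.

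Relabel the features so that the algorithm picks $1,\ldots,k$ in this order. Put $g_t=F([t])$, $d_t=g_t-g_{t-1}$ and $G=g_k$. We may assume $G<1$. Let $\bm R_t$ be the component of $\bm Y$ orthogonal to $\bm\varphi_1,\ldots,\bm\varphi_t$. At step $t$, the gain of feature $j\ge t$ is at least $(\bm\varphi_j^\top\bm R_{t-1})^2/\kappa^2$. The greedy rule therefore gives
\begin{align}
|\bm\varphi_j^\top\bm R_{t-1}|\le\kappa\sqrt{d_t}\quad(j\ge t),\qquad\bm\varphi_j^\top\bm R_{t-1}=0\quad(j<t).\label{eq_rule}
\end{align}
Since $\bm R_{t-1}$ is a nonzero vector in the span of the $\bm\varphi_j$, we have $d_t>0$.

\item \emph{A test vector.} Let $\psi(g)=\sqrt{G-g^2}$, which is positive and decreasing on $[0,G]$. Put $\psi_t=\psi(g_t)$ and
\[
J=\int_0^G\frac{dg}{\psi(g)^2}=\frac{\artanh\sqrt G}{\sqrt G},\qquad
\bm Z=\sum_{t\in[k]}\frac{\psi_{t-1}-\psi_t}{d_t}(\bm R_{t-1}-\bm R_t)+\frac{\psi_k}{1-G}\bm R_k .
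\]
The vectors $\bm R_{t-1}-\bm R_t$ and $\bm R_k$ are mutually orthogonal, with squared lengths $d_t$ and $1-G$. Hence $\bm Z^\top\bm R_{t-1}=\psi_{t-1}$. Applying the Cauchy--Schwarz inequality on each interval $[g_{t-1},g_t]$ gives
\[
\|\bm Z\|^2=\sum_{t\in[k]}\frac{(\psi_{t-1}-\psi_t)^2}{d_t}+G\le\int_0^G\big(\psi'(g)^2+1\big)\,dg=GJ .
\]

\item \emph{The Hardy inequality.} Write $\bm Z=\sum_jb_j\bm\varphi_j$ and $L_t=\sum_{j\ge t}|b_j|$. By \eqref{eq_rule}, $\psi_{t-1}\le\kappa\sqrt{d_t}\,L_t$. Since $\psi$ is decreasing,
\[
\sum_{t\in[k]}L_t^{-2}\le\kappa^2\sum_{t\in[k]}\frac{d_t}{\psi_{t-1}^2}\le\kappa^2J .
\]
Lemma~\ref{lem_hardy} and \eqref{eq_riesz} give $\sum_tV_tL_t^2\le\|\bm b\|^2\le GJ$. Thus
\[
\artanh\sqrt{\frac k{p+1}}\le\sum_t\sqrt{V_t}\le\Big(\sum_tV_tL_t^2\Big)^{1/2}\Big(\sum_tL_t^{-2}\Big)^{1/2}\le\kappa\artanh\sqrt G ,
\]
which is the desired inequality.\qed
\end{enumerate}

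Two remarks put Theorem~\ref{thm_greedy} in context.
\begin{enumerate}[(i)]
\item Averaging over the remaining features at each step, in the manner of \cite{das,xie}, gives $d_t\ge\sigma^2(1-g_{t-1})/(p-t+1)$. As $p\to\infty$ with $k/p\to\alpha$, this yields the fraction $1-(1-\alpha)^{\sigma^2}$. With $\|\bm x_i\|^2=n$ and the value $\lambda=0.08$ used in \cite{xie}, that exponent is about $0.074$, while the exponent in \eqref{eq_asym} is about $0.272$.
\item The proof uses nothing about the vectors $\bm\varphi_i$ except \eqref{eq_riesz}. It therefore covers ordinary forward stepwise regression. If the correlation matrix of $p$ regressors has smallest eigenvalue at least $\sigma^2$, then $k$ steps reach at least $\Phi_\sigma(k/(p+1))$ times the $R^2$ of the full model.
\end{enumerate}

\subsection{The Restricted Greedy Algorithm}

Algorithm~\ref{alg_rg} restates Algorithm 4 of \cite{xie}, with the convention that it stops when the candidates run out.

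\begin{algorithm}[htbp]
\caption{Restricted Greedy Algorithm of \cite{xie}}\label{alg_rg}
\begin{algorithmic}[1]
\State Find an optimal solution $\hat{\bm z}$ of \eqref{R}. For a threshold $\delta>0$, set $\C=\{i:\hat z_i\ge\delta\}$ and $S=\emptyset$.
\While{$|S|<\min(k,|\C|)$}
\State Add to $S$ a feature $j\in\C\setminus S$ that minimizes $f(S\cup\{j\})$.
\EndWhile
\State Return $v^{RG}=f(S)$.
\end{algorithmic}
\end{algorithm}

Call an optimal solution of \eqref{R} \emph{sparse} if it has at most $k+r-1$ nonzero entries. A sparse optimal solution always exists, and it can be computed in polynomial time from any optimal solution \cite[Theorem 3 and Proposition 2]{yi}. (That result is stated for the relaxed coefficient vector $\bm\beta$; one takes $\hat z_i=0$ wherever $\beta_i=0$.)

\begin{Theorem}\label{thm_rg}
Under \eqref{A}, if $|\C|\ge k$, then Algorithm~\ref{alg_rg} satisfies
\[
v^{RG}\le\frac{1+\rho\sum_{i\notin\C}\hat z_i}{\Phi_\sigma\big(k/(|\C|+1)\big)}\,v^{\rm rel}.
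\]
If $\hat{\bm z}$ is sparse and $\C$ is its whole support, of whatever size, then
\[
v^{RG}\le\coth^2\left(\sigma\artanh\sqrt{\frac{k}{k+r}}\right)v^{\rm rel}.
\]
\end{Theorem}
\proof
By \eqref{A}, $\sum_{i\notin\C}\hat z_i\bm x_i\bm x_i^\top\preceq\rho(\sum_{i\notin\C}\hat z_i)n\lambda\bm I$. Hence $f(\C)\le(1+\rho\sum_{i\notin\C}\hat z_i)v^{\rm rel}$. If $|\C|\le k$, then $v^{RG}=f(\C)$. Otherwise, apply Theorem~\ref{thm_greedy} to the pool $\C$. The second bound follows from $|\C|+1\le k+r$ and the monotonicity of $\Phi_\sigma$.
\qed

Without the restriction, low rank does not give a ratio near one.

\begin{Example}\rm
Let $k$ be even, $\mu^2<\rho$, and $1/(1+\mu^2)<b^2<1$. Take $k/2$ copies each of the features $(1,\mu)$ and $(1,-\mu)$, and $k$ copies of $(b,0)$. By \eqref{eq_gain}, the greedy algorithm picks only copies of $(b,0)$ and reaches $F=kb^2$. The other $k$ features give $F=k$. After multiplying all the $a_i$ by $k^{-1/4}$, we obtain rank-two instances that satisfy \eqref{A} for large $k$. On them, $v^G/v^*\ge(1+\sqrt k)/(1+b^2\sqrt k)$, which can be made arbitrarily close to $1+\rho$.
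\end{Example}

\section{Low-Rank Instances that Match the Guarantees}\label{sec_lower}

The loss in Theorem~\ref{thm_greedy} comes from the factor $\kappa$ in \eqref{eq_rule}. In low rank this factor is hard to realize, because the denominator in \eqref{eq_gain} is close to one for almost every selected feature. We will keep the denominators large for the features whose turn has not yet come. We first build a small system with a bad order that is \emph{weakly} greedy, in the spirit of \cite{temlyakov}. We then replicate it so that the exact greedy algorithm follows this order. Finally, we make the relaxation keep every feature.

\subsection{A Seed System}

No bound on $\|\bm u_j\|$ is required in the following lemma.

\begin{Lemma}\label{lem_seed}
Let $\alpha\in(0,1)$ be rational and let $\epsilon>0$. There is a system of $P$ features in $\Re^P$, with $K=\alpha P$ an integer, such that
\begin{enumerate}[(a)]
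\item the $\bm u_j$ are linearly independent, and $|a_j|<\kappa$ and $e_j([P])\ne0$ for all $j$;
\item $\max\{|e_j([t-1])|,|e_j([t])|\}<\kappa\,e_t([t])$ for all $t\in[K]$ and $t<j\le P$;
\item $K/2<F([K])<(\Phi_\sigma(\alpha)+\epsilon)F([P])$.
\end{enumerate}
\end{Lemma}
\proof
Choose $s\in(\sigma,1)$ with $\Phi_s(\alpha)<\Phi_\sigma(\alpha)+\epsilon$, and then $\kappa_0\in(1/s,\kappa)$. Put $\eta=1-s^2$, so that $\eta\kappa_0^2<\kappa_0^2-1$. Choose $q\in(0,1)$ so that $B_0=1+(\kappa_0-1)(1-q)$ satisfies $\kappa_0B_0<\kappa$. The integer $P$ will be large.

\begin{enumerate}[(1)]
\item \emph{A matrix built from the Hardy weights.} Let $V_t$ be the weights of Lemma~\ref{lem_hardy} for the pair $(K,P)$. Define a symmetric matrix $\bm H$ by
\[
\bm w^\top\bm H\bm w=\|\bm w\|^2-\eta\sum_{l\in[K]}V_lL_l(\bm w)^2 .
\]
Then $s^2\bm I\preceq\bm H\preceq\bm I$. For $t\le P$, let $\bm w=\bm w^{(t)}$ be $\bm H_{[t]}^{-1}\bm1$ padded with zeros, and write $L_l=L_l(\bm w)$. Its defining equations are
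\begin{align}
w_j=1+\eta\sum_{l\le\min(j,K)}V_lL_l,\qquad j\in[t].\label{eq_w}
\end{align}
Put $c_0=1$ and $c_t=w^{(t)}_t$ for $t\in[K]$. Since $L_l=0$ for $l>t$, we have
\begin{align}
(\bm1-\bm H\bm w^{(t)})_j=\begin{cases}0,&j\le t,\\ c_t,&j>t,\end{cases}\qquad 0\le t\le K.\label{eq_c}
\end{align}
By block elimination, $c_t$ equals $c_{t-1}$ divided by the Schur complement of $\bm H_{[t-1]}$ in $\bm H_{[t]}$. This complement lies in $(0,1]$, so $c_t\ge c_{t-1}\ge1$.

\item \emph{Two limits.} Let $F_t=\bm1^\top\bm w^{(t)}$. Since $\bm H\preceq\bm I$, we have $F_K\ge K$. We claim that $F_K/F_P\to\Phi_s(\alpha)$ as $P\to\infty$. For $t\in\{K,P\}$, the equations \eqref{eq_w} give
\[
w_0:=1,\qquad w_j=w_{j-1}+\eta V_jL_j,\qquad L_{j+1}=L_j-w_j\qquad(j\in[K]).
\]
The terminal condition is $L_{K+1}=0$ for $t=K$, and $L_{K+1}=(P-K)w_K$ for $t=P$. Uniformly in $j\in[K]$, we have $P^2V_j=\alpha/(\alpha-(j/P)^2)^2+O(1/P)$. So, up to $O(P^{-2})$ in each transition matrix, the recursion for $(L_{j+1}/P,w_j)$ is the Euler scheme with step $1/P$ for
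\[
\ell'=-w,\qquad w'=\frac{\eta\alpha}{(\alpha-x^2)^2}\,\ell,\qquad 0\le x\le\alpha .
\]
The coefficients are smooth on this interval, so the product of the transition matrices converges to the fundamental matrix. Differentiation shows that the solutions with $w(0)=1$ are
\[
\ell(x)=\frac{\sqrt{\alpha-x^2}}{s}\big(C\cosh s\omega-\sinh s\omega\big),\qquad\omega=\artanh\frac{x}{\sqrt\alpha},\quad C\in\Re .
\]
Let $\Lambda=\artanh\sqrt\alpha$. The condition $\ell(\alpha)=0$ has the unique solution $C=\tanh s\Lambda$. The condition $\ell(\alpha)=-(1-\alpha)\ell'(\alpha)$ has the unique solution $C=\coth s\Lambda$. Each terminal condition is thus an affine equation for the initial value whose limit is nondegenerate. Hence $F_t/P=L_1/P\to\ell(0)=C\sqrt\alpha/s$ in both cases, and the claim follows.

\item \emph{Smoothing.} For $\bm b\in\Re^P$, let $\bar b_t=(1-q)\sum_{j\ge t}q^{j-t}b_j$, and define $\bm B\bm b=\bm b+(\kappa_0-1)\bar{\bm b}$. The matrix $\bm B$ is nonnegative and upper triangular. Its diagonal entries are $B_0$, and its column sums are at most $\kappa_0$. From $(1-q)b_t=\bar b_t-q\bar b_{t+1}$, with $\bar b_{P+1}=0$, we obtain
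\[
\bm b^\top\bar{\bm b}\ge\|\bar{\bm b}\|^2,\qquad L_t(\bm B\bm b)=\kappa_0L_t(\bar{\bm b})+\frac{q}{1-q}\bar b_t .
\]
Using Lemma~\ref{lem_hardy}, the triangle inequality and $\max_tV_t=O(P^{-2})$, we deduce
\[
\|\bm B\bm b\|^2\ge\|\bm b\|^2+(\kappa_0^2-1)\|\bar{\bm b}\|^2,\qquad
\sum_tV_tL_t(\bm B\bm b)^2\le(\kappa_0+O(1/P))^2\|\bar{\bm b}\|^2 .
\]
Since $\eta\kappa_0^2<\kappa_0^2-1$, the matrix $\bm Q=\bm B^\top\bm H\bm B$ satisfies $\bm Q\succ\bm I$ for large $P$. Define the system by $\bm U=(\bm Q-\bm I)^{1/2}$ and $\bm a=\bm B^\top\bm1$. The $\bm u_j$ are linearly independent, and $0<a_j\le\kappa_0$.

\item \emph{Verification.} Because $\bm B$ is upper triangular, the vector $\bm b$ in \eqref{eq_normal} for $S=[t]$ is $\bm B^{-1}\bm w^{(t)}$. Hence $F([t])=F_t$, and (c) holds for large $P$. For $t\in[K]$ we get $e_t([t])=c_t/B_0$. For $0\le t\le K$ and $j>t$, \eqref{eq_c} gives
\[
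e_j([t])=\big(\bm B^\top(\bm1-\bm H\bm w^{(t)})\big)_j=c_t\sum_{i=t+1}^jB_{ij}\in(0,\kappa_0c_t].
\]
Together with $c_{t-1}\le c_t$ and $\kappa_0B_0<\kappa$, this proves (b). Finally, a small perturbation of $\bm a$ makes every entry $e_j([P])$ of $\bm Q^{-1}\bm a$ nonzero and preserves the strict inequalities in (a)--(c).\qed
\end{enumerate}

\subsection{Replication in Bounded Dimension}

We replace each seed feature by a group of $N$ copies. Each group receives one new coordinate, on which its copies have entries $\pm\mu$. While a group is untouched, this coordinate divides its gains by $1+\mu^2$. Once many copies of both signs are selected, it has almost no effect. One extra feature, the \emph{key}, opens the group at the right moment.

\begin{Lemma}\label{lem_blow}
Fix a system from Lemma~\ref{lem_seed}, and call its value function $F_0$. There are constants $\mu\in(0,\sqrt\rho)$ and $e_{\min}>0$ such that, for all large even $N$, some system of $PN+K$ features in $\Re^{2P}$ has the following properties as $N\to\infty$.
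\begin{enumerate}[(i)]
\item Its scalars are $O(1)$, and its vectors have squared length at most $\mu^2+o(1)$.
\item Under any tie-breaking, the first $K(N+1)$ greedy steps select the same set, whose value is $NF_0([K])+o(N)$. The full set has value $NF_0([P])+o(N)$.
\item Every gain at the empty set is at most $\kappa^2+o(1)$. Every residual at the full set is at least $e_{\min}$ in absolute value.
\end{enumerate}
\end{Lemma}
\proof
In this proof, $a_j$, $\bm u_j$, $e_j$ and $\bm h_{\bm z}$ refer to the seed. Implied constants do not depend on $N$.

\begin{enumerate}[(1)]
\item \emph{Construction.} Choose $\mu\in(0,\sqrt\rho)$ so that property (b) still holds with $\sqrt{1+\mu^2}$ in place of $\kappa$. For $l\in[K]$, put $C_l=e_l([l-1])$ and $E_l=e_l([l])$. By (b), $E_l>0$. By the Sherman--Morrison formula, as $\bm z$ moves linearly from $[l-1]$ to $[l]$, the point $\bm h_{\bm z}$ moves along the segment from $\bm h_{[l-1]}$ to $\bm h_{[l]}$, and $e_l(\bm z)$ decreases from $C_l$ to $E_l$.

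Set $\tau_1=\kappa^2$. By (a) and (b), we can choose $\tau_2,\ldots,\tau_K$ so that
\begin{align}
\max_{j\ge l}\frac{e_j([l-1])^2}{1+\mu^2}<\tau_l\quad(1\le l\le K),\qquad\tau_l<E_{l-1}^2\quad(2\le l\le K).\label{eq_tau}
\end{align}
Define $\mu_l,J_l>0$ by
\begin{align}
J_l^2=(1+\mu_l^2)\tau_l,\qquad\mu_lJ_l=\mu C_l/2.\label{eq_key}
\end{align}
Then $\mu_l^2(1+\mu_l^2)=\mu^2C_l^2/(4\tau_l)<\mu^2(1+\mu^2)$, so $\mu_l<\mu$.

By \eqref{eq_stat}, for $t\in[K]\cup\{P\}$ the vector $\bm h_{[t]}$ is a combination of $\bm u_1,\ldots,\bm u_t$ with a nonzero last coefficient. These points and $\bm h_{[0]}=\bm0$ are therefore affinely independent. So for each $l\in[K]$ there is an affine function $\chi_l(\bm h)=a_l'-(\bm u_l')^\top\bm h$ with
\[
\chi_l(\bm h_{[t]})=0\quad(0\le t<l-1),\qquad\chi_l(\bm h_{[l-1]})=J_l,\qquad\chi_l(\bm h_{[P]})=1 .
\]
Group $j\in[P]$ consists of $N$ \emph{copies} $\big(a_j,(\bm u_j/\sqrt N,\pm\mu\bm\iota_j)\big)$, half of each sign. If $j\le K$, it also contains the \emph{key} $\big(a_j',(\bm u_j'/\sqrt N,\mu_j\bm\iota_j)\big)$. Property (i) is clear.

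\item \emph{Estimates for balanced sets.} Suppose that $S$ contains $\nu_j$ copies from group $j$, whose signs add up to $\Delta_j$. Call $S$ \emph{balanced} if $|\Delta_j|\le\sqrt N+1$ for all $j$, and put $z_j=\nu_j/N$.

Write the variable in \eqref{eq_F} as $(\sqrt N\bm h,\bm\gamma)$. A feature $i$ in group $j$ then has residual $b_i(\bm h)-m_i\gamma_j$. Here $b_i(\bm h)=a_j-\bm u_j^\top\bm h$ and $m_i=\pm\mu$ for a copy, while $b_i=\chi_j$ and $m_i=\mu_j$ for the key. With sums over the selected features of group $j$, let
\[
D_j(\bm h)=\sum_im_ib_i(\bm h),\qquad W_j=1+\sum_im_i^2 .
\]
Minimizing over $\bm\gamma$ gives $\gamma_j=D_j(\bm h)/W_j$, an affine function with bounded coefficients. The remaining objective is
\[
N\|\bm h\|^2+\sum_{i\in S}b_i(\bm h)^2-\sum_jD_j(\bm h)^2/W_j .
\]
Note that $\Delta_j^2/(1+\nu_j)\le|\Delta_j|$. So for balanced $S$, this objective divided by $N$ differs from the seed objective at $\bm z$ by a quadratic polynomial with coefficients $O(N^{-1/2})$. By strong convexity, the minimizer and the value satisfy
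\begin{align}
\bm h=\bm h_{\bm z}+O(N^{-1/2}),\qquad F(S)=NF_0(\bm z)+O(\sqrt N).\label{eq_mean}
\end{align}

The matrix $\bm A_S$ has one diagonal block that is at least $\bm I$, and another equal to $\diag(W_j)$. The $j$th column of its off-diagonal block, divided by $\sqrt{W_j}$, has length
\[
O\big((1+|\Delta_j|)/\sqrt{N(1+\nu_j)}\big)=O(N^{-1/4}).
\]
Thus $\bm A_S$ lies between $1\pm O(N^{-1/4})$ times its block diagonal part in the semidefinite order. By \eqref{eq_gain}, uniformly over balanced $S$, an unselected feature $i$ in group $j$ has gain
\begin{align}
\frac{\big(b_i(\bm h_{\bm z})-m_iD_j(\bm h_{\bm z})/W_j\big)^2}{1+m_i^2/W_j}+o(1).\label{eq_g}
\end{align}
For an untouched group, $D_j=0$ and $W_j=1$.

\item \emph{The greedy path.} We show by induction that the selected set stays balanced, and that the algorithm takes groups $1,\ldots,K$ in order, each starting with its key.

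Suppose that exactly the groups before $l$ have been taken. By \eqref{eq_g} and \eqref{eq_key}, key $l$ has gain $\tau_l+o(1)$, and later keys have gain $o(1)$. By \eqref{eq_tau}, every remaining copy has a smaller gain than key $l$. So key $l$ is selected.

Now suppose that key $l$ and $\nu_l<N$ of its copies have also been taken. Then $\bm h_{\bm z}$ lies between $\bm h_{[l-1]}$ and $\bm h_{[l]}$. On this segment, $\chi_{l+1}$ (if $l<K$) lies in $[0,J_{l+1}]$, and the later $\chi_j$ vanish. By \eqref{eq_tau} and the choice of $\mu$, there is a constant $\epsilon_0>0$ such that every feature in a later group has gain at most $(1-2\epsilon_0)E_l^2+o(1)$. We show that some copy in group $l$ has gain at least $(1-\epsilon_0)E_l^2-o(1)$. There are two cases.

\emph{Case $\nu_l<1/\epsilon_0$.} Here we also maintain $\Delta_l\in\{0,-1\}$, which holds at $\nu_l=0$. We have $\bm h_{\bm z}=\bm h_{[l-1]}+o(1)$, so \eqref{eq_key} gives $D_l=\mu C_l(\Delta_l+1/2)+o(1)$. Put $x=\mu^2/W_l$, which is bounded away from zero in this case. A copy whose sign is opposite to that of $D_l$, and a copy with the same sign, have gains
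\[
C_l^2\frac{(1+x/2)^2}{1+x}+o(1)\qquad\text{and}\qquad C_l^2\frac{(1-x/2)^2}{1+x}+o(1),
\]
respectively. The first gain is at least $C_l^2-o(1)\ge E_l^2-o(1)$ and exceeds the second. So a copy of the opposite sign is selected, and $\Delta_l$ stays in $\{0,-1\}$.

\emph{Case $\nu_l\ge1/\epsilon_0$.} Now $\mu^2/W_l\le\epsilon_0$. If both signs are available, the numerator in \eqref{eq_g} is at least $E_l^2$ for one of them. If only one sign is available, then $\nu_l\ge N/2$, and balance gives $D_l/W_l=o(1)$. Either way, some copy has gain at least $E_l^2/(1+\epsilon_0)-o(1)$. So a copy from group $l$ is selected.

It remains to check that balance is preserved in this case. This is automatic unless $|\Delta_l|\ge\sqrt N$. In that event, copies of the minority sign are available. At the exact minimizer, the copies have $b_i(\bm h)\ge E_l/2$. Hence $\gamma_l$ has the sign of $\Delta_l$, and $|\gamma_l|=\Omega(N^{-1/2})$. The exact numerator in \eqref{eq_gain} is therefore larger for the minority sign by $\Omega(N^{-1/2})$. The exact denominators for the two signs differ by
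\[
4\mu\big|(\bm u_l/\sqrt N,\bm0)^\top\bm A_S^{-1}(\bm0,\bm\iota_l)\big|=O\big(N^{-1/2}W_l^{-1/2}\big)=O(N^{-3/4}),
\]
by the Cauchy--Schwarz inequality and $\nu_l\ge\sqrt N$. All numerators and denominators are bounded. So the minority sign is selected, and $|\Delta_l|$ decreases. This completes the induction.

\item \emph{Conclusion.} Property (ii) follows from Step (3) and \eqref{eq_mean}, since the full set is also balanced. The largest initial gain is $\tau_1+o(1)=\kappa^2+o(1)$. At the full set, $\gamma_j=O(1/N)$ for all $j$. So the residuals of the copies tend to $e_j([P])\ne0$, and those of the keys tend to $1$. This proves (iii).\qed
\end{enumerate}

We can now show that the function in Theorem~\ref{thm_greedy} cannot be improved.

\begin{Theorem}\label{thm_tight}
Let $\rho>0$ and $\epsilon>0$, and let $\alpha\in(0,1)$ be rational. There is a sequence of instances satisfying \eqref{A}, with bounded rank, $k\to\infty$ and $k/p\to\alpha$, on which, under any tie-breaking,
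\[
v^G\ge\frac{f([p])}{\Phi_\sigma(\alpha)+\epsilon}.
\]
There is another such sequence on which $f(\emptyset)-v^G\le(\Phi_\sigma(\alpha)+\epsilon)(f(\emptyset)-f([p]))$ and $f([p])<f(\emptyset)$.
\end{Theorem}
\proof
Take the systems of Lemma~\ref{lem_blow} with $k=K(N+1)$, and multiply all their scalars by $N^{-1/4}$. For large $N$, Lemma~\ref{lem_recip} gives instances that satisfy \eqref{A} and have rank at most $2P+1$. Both $F(S^G)$ and $F([p])$ are of order $\sqrt N$, so
\[
\frac{v^G}{f([p])}=\frac{1+F([p])}{1+F(S^G)}\to\frac{F_0([P])}{F_0([K])}>\frac1{\Phi_\sigma(\alpha)+\epsilon}.
\]
For the second claim, multiply the scalars by $N^{-1}$ instead. Then $F([p])\to0$, and the ratio of the two improvements tends to $F_0([K])/F_0([P])$.
\qed

\subsection{The Lower Bound for the Restricted Greedy Algorithm}

To compare with $v^*$ instead of $f([p])$, we use a standard backward elimination estimate (cf.\ \cite{zhang}).

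\begin{Lemma}\label{lem_back}
Under \eqref{A}, every set $S$ with $|S|\ge k$ has a subset $S'$ of size $k$ with $f(S')\le(|S|/k)^{1+\rho}f(S)$.
\end{Lemma}
\proof
Let $\bm\beta$ be the ridge estimator on $S$. Since $\lambda\|\bm\beta\|^2\le f(S)$, some $j\in S$ has $\lambda\beta_j^2\le f(S)/|S|$. The objective is stationary in $\beta_j$, so setting $\beta_j$ to zero increases it by $(\lambda+\|\bm x_j\|^2/n)\beta_j^2\le(1+\rho)f(S)/|S|$. Repeat this step, and use $\sum_{t=k+1}^{|S|}1/t\le\log(|S|/k)$.
\qed

It remains to prevent the relaxation from removing features. We add \emph{decoys}, which the greedy algorithm selects first but which matter least in the relaxed fit. The relaxation then meets its budget by reducing only the weights of the decoys.

\begin{Theorem}\label{thm_lower}
Fix $\rho>0$ and a rational $\zeta\in(0,1)$. For every sufficiently small $\xi>0$, there is an instance satisfying \eqref{A} with $r\le\xi k$ such that
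\begin{enumerate}[(i)]
\item the relaxation \eqref{R} has a unique optimal solution, which is sparse and has all entries at least $\zeta$; and
\item for every threshold $\delta\le\zeta$ and any tie-breaking,
\[
\frac{v^{RG}}{v^*}\ge1+(4-o(1))\Big(\frac{(1-\zeta)\xi}{4}\Big)^{\sigma}\qquad\text{as }\xi\to0 .
\]
\end{enumerate}
\end{Theorem}
\proof
\begin{enumerate}[(1)]
\item \emph{Construction.} Choose a rational $\alpha\in(0,1)$ with
\begin{align}
\xi-\xi^2<\frac{1-\alpha}{(1-\zeta)\alpha+37(1-\alpha)}<\xi .\label{eq_alpha}
\end{align}
Then $1-\alpha=(1-\zeta+o(1))\xi$. Take the seed of Lemma~\ref{lem_seed} with $\epsilon=\xi$, and call the system of Lemma~\ref{lem_blow} the \emph{main system}. Let $N$ be large and such that $M=(P-K)N/(1-\zeta)$ is an integer. Fix $\epsilon_1\in(0,0.1)$ with $3\kappa\epsilon_1<e_{\min}$. In $M+1$ new coordinates, indexed by $0,\ldots,M$, add
\[
M\text{ decoys }\Big(3\kappa(3+\epsilon_1),\ \frac{\bm\iota_0}{\sqrt M}+\epsilon_2\bm\iota_i\Big),\ i\in[M],
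\qquad\text{and}\qquad
36M\text{ helpers }\Big(3\kappa,\ \frac{\bm\iota_0}{6\sqrt M}\Big).
\]
The number $\epsilon_2>0$ will be chosen after $N$. The new features and the main system use disjoint coordinates, so their value functions add. Let $k=K(N+1)+37M$. Then $p-k=(1-\zeta)M$.

\item \emph{The greedy path.} First take $\epsilon_2=0$. Suppose that the decoys and the helpers have average weights $s_1,s_2\in[0,1]$. Solving the one-dimensional problem \eqref{eq_F} shows that their residuals are
\begin{align}
3\kappa(3+\epsilon_1-x)\quad\text{and}\quad3\kappa(1-x/6),\qquad\text{where }x=\frac{(3+\epsilon_1)s_1+6s_2}{1+s_1+s_2}\in[0,3.1].\label{eq_decoy}
\end{align}
The helper residual always lies in $[1.45\kappa,3\kappa]$. While $s_2=0$, the decoy residual is at least $4.5\kappa$. For these features, the denominators in \eqref{eq_gain} lie in $[1,1+1/M]$. By Lemma~\ref{lem_blow}(iii), greedy selection on $[p]$ takes all the decoys, then all the helpers, and then makes $K(N+1)$ steps in the main system. This conclusion rests on finitely many strict inequalities, so it persists for small $\epsilon_2>0$.

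\item \emph{The relaxation.} Let $\hat{\bm z}$ equal $\zeta$ on the decoys and $1$ elsewhere. Its entries sum to $k$. By symmetry, all decoys have the same residual $\tau$ at $\hat{\bm z}$. When $\epsilon_2=0$, \eqref{eq_decoy} gives $\tau=6\kappa\epsilon_1/(2+\zeta)$. This is positive and smaller than the absolute residual of every other feature. The same holds for small $\epsilon_2>0$. Hence every feasible $\bm z$ satisfies
\[
F(\bm z)\le\|\bm h_{\hat{\bm z}}\|^2+\sum_iz_ie_i(\hat{\bm z})^2\le\|\bm h_{\hat{\bm z}}\|^2+\sum_i\hat z_ie_i(\hat{\bm z})^2=F(\hat{\bm z}).
\]
Equality in the second inequality forces $z_i=1$ off the decoys. Equality in the first forces $\bm h_{\bm z}=\bm h_{\hat{\bm z}}$. Reading \eqref{eq_stat} in the private coordinate of decoy $i$ then gives $z_i\tau\epsilon_2=\zeta\tau\epsilon_2$. So $\hat{\bm z}$ is the unique optimal solution, and $\C=[p]$ for every $\delta\le\zeta$.

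\item \emph{The ratio.} Taking $\bm h=\bm0$ in \eqref{eq_F} shows that the decoys and helpers together have value at most $411\kappa^2M$. By Lemma~\ref{lem_seed}(c), this is $O(\xi)NF_0([K])$, with a constant that depends only on $\rho$ and $\zeta$.

Multiply all scalars by $N^{-1/4}$ and apply Lemma~\ref{lem_recip}. For large $N$ and small $\epsilon_2$, the instance satisfies \eqref{A}, and $M\le r\le M+2P+2$. Since $p-k<M\le r$, the solution $\hat{\bm z}$ is sparse. As $N\to\infty$, $r/k$ tends to the middle term of \eqref{eq_alpha}. So for large $N$ we have $r\le\xi k$ and $p/k\le1+\xi$. The values of $F$ at the greedy set and at the full set tend to infinity. For large $N$, Lemmas~\ref{lem_blow} and~\ref{lem_back} therefore give
\[
\frac{v^{RG}}{v^*}\ge(1+\xi)^{-(1+\rho)}\frac{v^{RG}}{f([p])}\ge(1-O(\xi))\frac{F_0([P])}{F_0([K])}\ge\frac{1-O(\xi)}{\Phi_\sigma(\alpha)+\xi}.
\]
Since $\sigma<1$, we have $\xi=o(\xi^\sigma)$, and (ii) follows from \eqref{eq_asym}.\qed
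\end{enumerate}

Theorem~\ref{thm_rg} and \eqref{eq_asym} give the matching upper bound, because $\zeta$ can be arbitrarily small. We summarize this as follows.

\begin{Corollary}\label{cor_main}
Fix $\rho>0$, and run Algorithm~\ref{alg_rg} on the whole support of a sparse optimal solution of \eqref{R}. Over all instances satisfying \eqref{A} and $r\le\xi k$,
\[
\sup\frac{v^{RG}}{v^*}=1+(4+o(1))\Big(\frac\xi4\Big)^{1/\sqrt{1+\rho}}\qquad\text{as }\xi\to0 .
\]
\end{Corollary}

The lower bound has two consequences for the design of the algorithm.
\begin{enumerate}[(i)]
\item No fixed threshold $\delta<1$ improves the exponent, since Theorem~\ref{thm_lower} allows any rational $\zeta\in[\delta,1)$. This includes the value $\delta=0.01$ suggested in \cite{xie}.
\item The slow rate is caused by the forward search and not by the screening. Starting from the support in Corollary~\ref{cor_main}, the backward steps of Lemma~\ref{lem_back} achieve the ratio $(1+\xi)^{1+\rho}=1+O(\xi)$.
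\end{enumerate}

\section{Conclusion}\label{sec_conclusion}

For a fixed bound $\rho$ on the normalized squared column norms, restricting forward selection to the support of a sparse relaxed solution makes it asymptotically optimal as $r/k\to0$. Over instances with $r\le\xi k$, its worst-case relative error is asymptotic to $4(\xi/4)^{1/\sqrt{1+\rho}}$. Both directions come from one discrete Hardy inequality, which also gives the exact limiting guarantee of forward selection relative to the full model.

Our hard instances for the restricted algorithm have columns of unequal length, and their rank grows with $k$. The rate for a fixed rank, the rate for exactly standardized columns, and the exact ratio relative to $v^*$ at a fixed $\xi$ remain open.

\end{document}
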